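\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newcommand{\ev}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\mcR}{\mathcal{R}_Q}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\sign}{\mathrm{sign}}

\title{\bf Pooling Smoothness across Sources in Posterior Drift Model: A Pairwise Law and the Limits of Adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several data sources share a Bayes classifier with the target, the smoothness of each one constrains the common decision boundary. We ask how much of this smoothness can be pooled in the posterior drift model when different sources are smooth in different directions. Two sources pool completely: the minimax excess risk is governed by the best smoothness in each coordinate, and it can decay polynomially even when neither source alone permits uniform consistency. Three sources do not. Without a noise condition, we find the minimax rate for any number of sources and arbitrary sample sizes, and it depends on the sources only through pairs. These rates hold for relative signal exponents of at least one, or at least one half for homogeneous sources. A two-sided signal condition restores complete pooling. For exponents of at least one, we also give a one-pass classifier that adapts to all smoothness orders in polylogarithmic time per observation and per query. The choice among sources, however, requires target labels. With four sources and no target labels, no classifier is uniformly consistent over two classes that each have a polynomial minimax rate.
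\end{abstract}

\noindent{\it Keywords:} Transfer Learning, Multiple Sources, Anisotropic Smoothness, Minimax Rate, Adaptation

\section{Introduction}

A classifier often has to be trained on data from populations other than the one where it will be used. The \textit{posterior drift} model describes the case where the label probabilities change between populations while the best decision rule stays the same. \cite{cai2021} found the minimax excess risk in this model in terms of a relative signal exponent, and showed that a nearest neighbor rule adapts to the unknown parameters up to a logarithm. Later work allows more general links between source and target \citep{reeve2021}, unreliable sources \citep{fan2023} and privacy constraints \citep{auddy2024}. In the multi-source rates of \cite{cai2021}, the sources help by adding up their effective sample sizes.

The closest work to ours is \cite{liu2020}, who observed that a source contributes its smoothness as well as its observations. For a target of H\"older order $\beta_Q$ and a source of order $\beta_P$ with exponent $\gamma$, their rate depends on $\max(\beta_Q,\beta_P/\gamma)$. Their multi-source result assumes a two-sided signal condition. Under the original one-sided condition, they leave a gap even for a single source. More importantly, isotropic H\"older classes are nested, so one distribution is always the smoothest and the smoothness of the others is redundant. This hides a basic question: \textit{does regularity accumulate over sources?} One source may respond stably to one covariate and erratically to another, while a second source does the opposite. We show that regularity accumulates over two sources and then stops, unless the two-sided condition holds.

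\textbf{Terminologies and Notation:} We write $[m]=\{1,\ldots,m\}$, $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$ and $\sign(0)=1$. The Lebesgue measure of $B\subset[0,1]^d$ is $|B|$. For $z\in(0,1]$, $\langle z\rangle$ is the largest power of two not exceeding $z$. A \textit{dyadic box} is a product of dyadic intervals, possibly of different lengths. The constants $c,C$ and those implicit in $\lesssim,\gtrsim,\asymp$ depend only on $d$, $m$ and the parameters in the assumptions.

\subsection{Nonparametric classification in posterior drift model}

Let $P_0=Q$ be the target distribution and $P_1,\ldots,P_m$ the source distributions on $[0,1]^d\times\{-1,1\}$, with $m\ge1$ fixed. We observe independent i.i.d.\ samples of sizes $n_0,n_1,\ldots,n_m\geq0$. Let $P_{j,X}$ be the covariate distribution under $P_j$, and call
\[
\mu_j(x)=2P_j(Y=1\mid X=x)-1
\]
the \textit{signal} of $P_j$. If $f^*$ is a Bayes classifier for $Q$, the excess risk of a classifier $f$ is
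\[
\mcE(f)=Q(f(X)\ne Y)-Q(f^*(X)\ne Y)=\int|\mu_0|\,\ind(f\ne f^*)\,dQ_X .
\]
For a data-dependent classifier we write $\mcR(\widehat f)=\ev\,\mcE(\widehat f)$. The \textit{one-sided} condition asks that all $P_j$ share a Bayes classifier and that $|\mu_j|\gtrsim|\mu_0|^{\gamma_j}$. The \textit{mutual} condition of \cite{liu2020} asks for $|\mu_j|\asymp|\mu_0|^{\gamma_j}$. Each $\mu_j$ has its own H\"older order $\beta_{ji}\in[0,1]$ in each coordinate $i$.

\subsection{Our Contributions}

Our first contribution is a \textit{pairwise law} for the minimax excess risk (Theorems \ref{thm:upper} and \ref{thm:lower}). An observation from a source can be averaged over a neighborhood built from the smoothness of the target, of that source, and of \textit{one} other source. It cannot in general be averaged over anything larger.

For an example, take $m\le d$ sources with $n$ observations each and $\gamma_j=1$. Assume no target data, no target smoothness and no noise condition. Let source $j$ be Lipschitz in $x_j$ and H\"older of order $\beta\in(0,1)$ in the other coordinates. Then
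\begin{equation}\label{eq:example}
\textrm{the minimax excess risk}\asymp n^{-\frac{1}{2+r+(d-r)/\beta}},\qquad
r=\begin{cases} m\wedge2&\textrm{under the one-sided condition},\\ m&\textrm{under the mutual condition}.\end{cases}
\end{equation}
The second source improves the exponent. Further sources improve it only under the mutual condition.

The positive half comes from a crossing argument. Suppose that source 1 is smooth horizontally and source 2 vertically. A point with a large target signal passes its label along a horizontal and a vertical segment. The horizontal segment of one such point meets the vertical segment of any nearby one, so their labels agree. In three dimensions two segments need not meet. Our lower bound shows that this obstruction is real, by giving every pair of sources its own random sign pattern.

Our second contribution concerns computation and adaptivity (Theorems \ref{thm:adapt} and \ref{thm:impossible}). Algorithm \ref{alg:one} attains the rate available from a given sample, up to a logarithmic factor. It knows no smoothness order, no signal exponent, and not which other source is the useful partner. It needs polylogarithmic time per query, whereas the rule of \cite{liu2020} may make $\max_jn_j$ attempts. What remains is to choose the sample. In the isotropic theory this choice needs no target labels. We show that here it can be impossible without them, and we find how many are needed. The impossibility results of \cite{hanneke2022} and \cite{hanneke2026} for tasks with a common optimal classifier use a large number of tasks, while ours uses four. \cite{chakraborty2026} study the cost of adaptation in multi-source parameter estimation.

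Two related ideas appear in other settings. \cite{hu2023} show that a learning problem constrained by two hypothesis classes can be much easier than learning either class. Sets like those in our lower bound are known as cylinder intersections in communication complexity \citep{babai1992}. To our knowledge, neither the pairwise law nor the adaptation barrier has appeared before.

\section{A Computationally Efficient Adaptive Classifier}\label{sec:alg}

We begin with a classifier that has tuning parameters. Given side lengths $h_1,\ldots,h_d$ that are powers of two, divide $[0,1]^d$ into dyadic boxes with these sides, called \textit{cells}. Given one or two of the samples, the histogram classifier $\widehat f_H$ predicts the sign of the sum of their labels in the cell that contains $x$.

The best cell shape depends on unknown parameters. Boxes of different shapes are not nested, so we cannot enlarge a neighborhood until its vote becomes significant, as \cite{cai2021} and \cite{liu2020} do. Algorithm \ref{alg:one} instead lets all dyadic boxes vote, and learns how much to trust each of them.

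\begin{algorithm}[ht]
\KwIn{one sample $(X_1,Y_1),\ldots,(X_n,Y_n)$ with $n\ge3$;}
\textbf{Initiation:} let $L=\lceil\log_2n\rceil$; set $w(B,s,\nu)=1$ for every dyadic box $B$ with all sides at least $2^{-L}$, every $s\in\{-1,1\}$ and every $\nu\in\{2^{-2},\ldots,2^{-L-2}\}$;

for the current weights, write
\[
g(x)=\sum_{B\ni x}\sum_{s,\nu}\nu\,w(B,s,\nu)\,s\Big/\sum_{B\ni x}\sum_{s,\nu}\nu\,w(B,s,\nu);
\]
draw $\tau$ uniformly from $\{1,\ldots,n\}$;

\textbf{for} $i=1,\ldots,\tau-1$ \textbf{do}

\hspace*{0.5cm} calculate $G=g(X_i)$;

\hspace*{0.5cm} multiply $w(B,s,\nu)$ by $1+\nu(s-G)Y_i$ for all $B\ni X_i$ and all $s,\nu$;

\textbf{end for}

\KwOut{the classifier $x\mapsto\sign(g(x))$.}
\caption{An Adaptive Box-Voting Algorithm}\label{alg:one}
\end{algorithm}

Let $\widehat f_k$ be the output of Algorithm \ref{alg:one} on the sample from $P_k$. When $n_0\geq6$, we define a fully data-driven classifier $\widehat f_{pa}$ as follows. Train $\widehat f_0$ on half of the target sample, and train $\widehat f_k$ for every source with $n_k\ge3$. Among these candidates, select one with the fewest errors on the other half of the target sample.

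The update is a known device from online learning. It combines specialist experts \citep{freund1997}, the product update of \cite{cesa2007} and the mixture of learning rates of \cite{koolen2015}. Specialists were used to obtain guarantees on overlapping subgroups by \cite{blum2020} and \cite{tosh2022}. A guarantee for each box separately is what we need here. The source signal may be large and erratic where the target signal is negligible, so a classifier chosen for its overall source risk could be driven by the wrong region.

Each point lies in $(L+1)^d$ of the boxes, and only weights that have changed need to be stored. Training therefore takes $O(n\log^{d+1}n)$ table operations, and a query takes $O(\log^{d+1}n)$.

\section{Asymptotic Theory}\label{sec:theory}

We first determine the minimax rates, then describe their consequences, and finally turn to adaptation.

\subsection{Minimax Rate for the Excess Risk}

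\begin{Assumption}\label{as:density}(Strong Density) Each $P_{j,X}$, $0\le j\le m$, has a density on $[0,1]^d$ with values in $[c_\lambda,c_\lambda^{-1}]$, where $0<c_\lambda\le1$.
\end{Assumption}

\begin{Assumption}\label{as:holder}(Anisotropic H\"older Smoothness) There are $\beta_{ji}\in[0,1]$ and $C_\beta\ge2$ such that $|\mu_j(x)-\mu_j(y)|\le C_\beta|x_i-y_i|^{\beta_{ji}}$ for $0\le j\le m$ whenever $x$ and $y$ differ only in coordinate $i$.
\end{Assumption}

\begin{Assumption}\label{as:margin}(Tsybakov's Noise Condition) There are $\alpha\ge0$ and $C_\alpha\ge1$ such that $Q_X(|\mu_0|<t)\le C_\alpha t^\alpha$ for all $t>0$.
\end{Assumption}

\begin{Assumption}\label{as:signal}(Relative Signal Exponent Condition) There are a measurable $f^*:[0,1]^d\to\{-1,1\}$, exponents $\gamma_1,\ldots,\gamma_m>0$ and $C_\gamma\in(0,1]$ such that, with $\gamma_0=1$,
\[
f^*(x)\mu_j(x)\ge C_\gamma|\mu_0(x)|^{\gamma_j}\qquad\textrm{for all $x$ and all $0\le j\le m$.}
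\]
\end{Assumption}

\begin{Assumption}\label{as:mutual}(Mutual Relative Signal Exponent Condition) In addition, $|\mu_j(x)|\le C_\gamma^{-1}|\mu_0(x)|^{\gamma_j}$ for all $x$ and $j$.
\end{Assumption}

Assumption \ref{as:density} requires full support, which is stronger than the regular support used by \cite{audibert2007} and \cite{liu2020}. It keeps crossing points inside the support. In Assumption \ref{as:holder}, $\beta_{ji}=0$ imposes no restriction. Assumption \ref{as:margin} is vacuous when $\alpha=0$. Assumption \ref{as:signal} includes the requirement that $f^*$ be a Bayes classifier for all the $P_j$, also where $\mu_0=0$. For $m=1$ it is the condition of \cite{cai2021}.

Let $\Pi$ be the class of $(P_0,\ldots,P_m)$ satisfying Assumptions \ref{as:density}--\ref{as:signal}, and let $\Pi'\subset\Pi$ be the subclass that also satisfies Assumption \ref{as:mutual}.

Put $a_{ji}=\gamma_j/\beta_{ji}\in(0,\infty]$. If $|\mu_0(x)|=t$, then $\mu_j$ keeps its sign over a distance of order $t^{a_{ji}}$ from $x$ along axis $i$. For $J\subset\{0,\ldots,m\}$, define
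\[
a_i(J)=\min_{j\in J}a_{ji},\qquad D(J)=\sum_{i=1}^da_i(J).
\]
Thus $t^{D(J)}$ is the volume of the box obtained by pooling the smoothness of the distributions in $J$. Write $a_i^*$ and $D^*$ for these quantities when $J=\{0,\ldots,m\}$. The pairwise dimensions are
\begin{equation}\label{eq:Dk}
D_k=\min_{l\in[m]}D(\{0,k,l\})\quad(k\in[m]),\qquad D_0=\min_{k\in[m]}D_k .
\end{equation}
With the convention $n^{-1/\infty}=1$, our two rates are expressed through
\begin{equation}\label{eq:delta}
\delta=\min_{0\le k\le m}(n_k\vee1)^{-\frac1{2\gamma_k+D_k}},\qquad
\delta_*=\min_{0\le k\le m}(n_k\vee1)^{-\frac1{2\gamma_k+D^*}} .
\end{equation}

Throughout we assume $D^*<\infty$ and $\alpha\le\min_ia_i^*$. The latter is the usual condition $\alpha\beta\le1$ for a boundary that crosses the cube. In lower bounds, $C_\alpha$ and $C_\beta$ are taken large enough and $C_\gamma$ small enough, in terms of $d$ and the exponents. Finally, let $\Pi^\circ\supset\Pi$ be the class in which Assumption \ref{as:margin} is required only for $t\ge\delta$, that is, at signal levels the data can resolve. This class depends on the sample sizes, except that $\Pi^\circ=\Pi$ when $\alpha=0$.

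\begin{theorem}\label{thm:upper}
The following statements hold for a suitably tuned histogram classifier.
\begin{enumerate}
\item[(a)] Suppose that (i) $\gamma_j\ge1$ for all $j$, or (ii) $n_1=\cdots=n_m$ and $\gamma_1=\cdots=\gamma_m\ge1/2$, or (iii) $m=1$. Then $\sup_{\Pi^\circ}\mcR(\widehat f_H)\lesssim\delta^{1+\alpha}$.
\item[(b)] For all exponents, $\sup_{\Pi'}\mcR(\widehat f_H)\lesssim\delta_*^{1+\alpha}$.
\end{enumerate}
\end{theorem}

In (a), the cells have sides $\langle\delta^{a_i(J)}\rangle$, where $J=\{0,j,l\}$ attains the minima in (\ref{eq:Dk}) and (\ref{eq:delta}). Under (i), the partner source need not be sampled at all. It helps through the constraint that it places on $f^*$.

For the lower bounds we need one more quantity. For $\theta\ge1$, let $D_k(\theta)$ be computed as in (\ref{eq:Dk}) after replacing every $a_{ji}$ by $a_{ji}\wedge\theta a_i^*$. Put
\[
E_k(\theta)=\min\{2\gamma_k+D_k(\theta),\ 2\gamma_k\theta+D_0(\theta)\},\qquad
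\delta_\theta=\min_{0\le k\le m}(n_k\vee1)^{-1/E_k(\theta)} .
\]
Then $\delta_1=\delta_*$, and $\delta_\theta$ increases to $\delta$ as $\theta\to\infty$.

\begin{theorem}\label{thm:lower}
For all exponents and sample sizes, the following statements hold, where the infimum is over all classifiers based on the $m+1$ samples.
\begin{enumerate}
\item[(a)] $\inf_{\widehat f}\sup_{\Pi^\circ}\mcR(\widehat f)\gtrsim\delta^{1+\alpha}$.
\item[(b)] $\inf_{\widehat f}\sup_{\Pi'}\mcR(\widehat f)\gtrsim\delta_*^{1+\alpha}$.
\item[(c)] $\inf_{\widehat f}\sup_{\Pi}\mcR(\widehat f)\gtrsim\delta_\theta^{1+\alpha\theta}$ for every $\theta\ge1$ with $\alpha\theta\le D^*$.
\end{enumerate}
\end{theorem}

If $m\le2$, or if every $\mu_j$ is isotropic, then $D_k=D^*$ for all $k$, and so $\delta=\delta_*$. Table \ref{tab:rates} combines the two theorems.

\begin{table}[ht]
\centering
\caption{\it Order of the minimax excess risk. The last two rows assume (i), (ii) or (iii).}\label{tab:rates}
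\begin{tabular}{cccc}
\hline
 & $m\le2$ or isotropic & any $m$, $\alpha=0$ & any $m$, $\alpha>0$\\ \hline
$\Pi'$ & $\delta_*^{1+\alpha}$ & $\delta_*$ & $\delta_*^{1+\alpha}$\\
$\Pi^\circ$ & $\delta_*^{1+\alpha}$ & $\delta$ & $\delta^{1+\alpha}$\\
$\Pi$ & $\delta_*^{1+\alpha}$ & $\delta$ & between $\sup_\theta\delta_\theta^{1+\alpha\theta}$ and $\delta^{1+\alpha}$\\ \hline
\end{tabular}
\end{table}

\subsection{Phase Transition in the Number of Sources}

\textit{One source, and isotropic sources.} If $\beta_{ji}=\beta_j$ for all $i$, the effective smoothness is $\max_{0\le j\le m}\beta_j/\gamma_j$, and $\Pi$ and $\Pi'$ have the same rate under (i), (ii) or (iii). For $m=1$ and covariates on the cube, this settles the entry marked ``Suboptimal'' in Table 1 of \cite{liu2020}: their lower bound is attained. The maximum agrees with their Theorem 3, although their Theorem 5 is printed with a minimum.

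\textit{Two sources.} Let $d=2$, $\gamma_j=1$, $n_0=0$ and $n_1=n_2=n$. Let source $j$ be Lipschitz in $x_j$, and assume no other smoothness. With source 1 alone there is no uniformly consistent classifier, since $\mu_0=\mu_1$ may take the values $\pm1/2$ independently on arbitrarily thin horizontal strips. The same holds for source 2. With both, the minimax rate is $n^{-(1+\alpha)/4}$, as if all signals were Lipschitz.

\textit{Three or more sources.} In the analogous example with $d=m=3$ and $\alpha=0$, we have $D_k=\infty$ and $D^*=3$. The minimax risk over $\Pi$ stays bounded away from zero, while over $\Pi'$ it has order $n^{-1/5}$. Formula (\ref{eq:example}) follows from Table \ref{tab:rates} in the same way.

The failure of complete pooling persists under a noise condition. In the setting of (\ref{eq:example}), take $m=d\ge3$, $\beta=1/2$ and $\alpha\le1$. Theorem \ref{thm:lower}(c) with $\theta=2$ gives the lower bound $n^{-(1+2\alpha)/(2d)}$ over $\Pi$, while the rate over $\Pi'$ is $n^{-(1+\alpha)/(d+2)}$. The first is polynomially larger whenever $4\alpha<d-2$, and so for every $\alpha\le1$ once $d\ge7$.

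We leave two cases open. One is the exact rate over $\Pi$ when $\alpha>0$ and $\delta\gg\delta_*$. By the second row of Table \ref{tab:rates}, any improvement on the pairwise law must use the noise condition below the level $\delta$. The other is the upper bound under the one-sided condition for exponents below one, outside cases (ii) and (iii).

\subsection{Extensions to Unknown Parameters}

\begin{theorem}\label{thm:adapt}
If $\gamma_k\ge1$ and $n_k\ge3$, then
\begin{equation}\label{eq:adapt}
\sup_\Pi\mcR(\widehat f_k)\lesssim\bigg(\frac{\log^2n_k}{n_k}\bigg)^{\frac{1+\alpha}{2\gamma_k+D_k}} .
\end{equation}
If all $\gamma_j\ge1$ and $n_0\ge6$, then
\begin{equation}\label{eq:adapt2}
\sup_\Pi\mcR(\widehat f_{pa})\lesssim\min_{k:\,n_k\ge3}\bigg(\frac{\log^2n_k}{n_k}\bigg)^{\frac{1+\alpha}{2\gamma_k+D_k}}+n_0^{-\frac{1+\alpha}{2+\alpha}} .
\end{equation}
Over $\Pi'$, both bounds hold with $D^*$ in place of $D_k$.
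\end{theorem}

Thus $\widehat f_{pa}$ attains the upper bound $\delta^{1+\alpha}$ up to logarithms once $n_0\gtrsim\delta^{-(2+\alpha)}$. The target sample would need size $\delta^{-(2+D_0)}$ to give this bound by itself. The next theorem shows that the last term of (\ref{eq:adapt2}) cannot be removed.

\begin{theorem}\label{thm:impossible}
Let $d=2$, $m=4$, $\alpha=0$, $\gamma_j=1$ and $n_1=\cdots=n_4=n\ge1$. Let $\Pi_A$ be the class $\Pi$ with $\beta_{11}=\beta_{22}=1$, and $\Pi_B$ the class $\Pi$ with $\beta_{31}=\beta_{42}=1$, all other orders being zero. Each class has minimax rate $(n+n_0)^{-1/4}$, but
\[
\inf_{\widehat f}\sup_{\Pi_A\cup\Pi_B}\mcR(\widehat f)\asymp(n+n_0)^{-1/4}+(1+n_0)^{-1/2}.
\]
\end{theorem}

Adaptation between these two classes is therefore free exactly when $n_0\gtrsim\sqrt n$. With $n_0=0$, no amount of source data gives uniform consistency over their union.

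\appendix
\section{Proofs}

\subsection{The crossing lemma}

Fix a set $J$ with $D(J)<\infty$, in one of two settings. In the \textit{pair setting}, $J=\{0,j,l\}$ with $j,l\in[m]$, possibly equal, and Assumption \ref{as:signal} holds. In the \textit{mutual setting}, $J=\{0,\ldots,m\}$ and Assumption \ref{as:mutual} also holds. Partition $[d]$ into sets $I_k$, $k\in J$, with $a_{ki}=a_i(J)$ for $i\in I_k$.

For $t\in(0,1]$, call $x$ and $y$ \textit{$t$-close} if $|x_i-y_i|\le2t^{a_i(J)}$ for all $i$. By Assumption \ref{as:holder}, if they are $t$-close and differ only in the coordinates $I_k$, then
\begin{equation}\label{eq:move}
|\mu_k(x)-\mu_k(y)|\le C_0t^{\gamma_k},\qquad C_0=2dC_\beta .
\end{equation}

\begin{lemma}\label{lem:cross}
For every sufficiently large constant $A$, the following holds. Let $x,y$ be $t$-close, $|\mu_0(x)|\ge At$ and $s=f^*(x)$.
\begin{enumerate}
\item[(a)] In the pair setting, if $k\in\{j,l\}$ and $x,y$ differ only in $I_0\cup I_k$, then $s\mu_k(y)\ge c|\mu_0(x)|^{\gamma_k}$.
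\item[(b)] In the mutual setting, $s\mu_k(y)\ge c|\mu_0(x)|^{\gamma_k}$ for all $k$.
\item[(c)] In both settings, $s\mu_k(y)\ge-At^{\gamma_k}$ for all $k\in J$. If also $|\mu_0(y)|\ge At$, then $f^*(y)=s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $x'$ be $x$ with its $I_0$ coordinates replaced by those of $y$. For $A\ge2C_0$, (\ref{eq:move}) gives $s\mu_0(x')\ge|\mu_0(x)|/2$. Hence $f^*(x')=s$ and $s\mu_k(x')\ge C_\gamma(|\mu_0(x)|/2)^{\gamma_k}$. This is at least $2C_0t^{\gamma_k}$ for large $A$. So (\ref{eq:move}) gives $s\mu_k(y)\ge s\mu_k(x')/2$.

(b) Pass from $x$ to $y$ by replacing the coordinates $I_0,\ldots,I_m$ in turn. Suppose that the current point $z$ has $s\mu_0(z)=v>0$ with $C_\gamma v^{\gamma_k}\ge2C_0t^{\gamma_k}$, and that replacing $I_k$ gives $z'$. By (\ref{eq:move}), $s\mu_k(z')\ge C_\gamma v^{\gamma_k}/2$. Thus $f^*(z')=s$, and Assumption \ref{as:mutual} gives $s\mu_0(z')\ge(C_\gamma^2/2)^{1/\gamma_k}v$. Each step loses only a constant factor, so for large $A$ all $m+1$ steps are valid. We obtain $s\mu_0(y)\ge c|\mu_0(x)|$, and Assumption \ref{as:signal} finishes the proof.

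(c) In the mutual setting this follows from (b). In the pair setting, let $z$ take its $I_0\cup I_l$ coordinates from $y$ and the others from $x$. By (a), $s\mu_l(z)>0$. Hence $f^*(z)=s$, and therefore $s\mu_j(z)\ge0$. Since $z$ and $y$ differ only in $I_j$, we get $s\mu_j(y)\ge-C_0t^{\gamma_j}$. The same holds with $j$ and $l$ exchanged. Finally, if $f^*(y)=-s$, then $C_\gamma|\mu_0(y)|^{\gamma_j}\le|\mu_j(y)|\le C_0t^{\gamma_j}$, so $|\mu_0(y)|<At$ for large $A$. This proves the case $k=0$ and the last claim.
\end{proof}

Fix such an $A\ge1$, large enough that $C_\gamma A^{\gamma_k}\ge4$ for all $k$. Consider the cells with sides $\langle t^{a_i(J)}\rangle$, which have volume of order $t^{D(J)}$. Let $W=\{|\mu_0|<At\}$, and call a cell \textit{active} if it is not contained in $W$. By Lemma \ref{lem:cross}(c), each active cell $B$ has a sign $s_B$ such that
\begin{equation}\label{eq:active}
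f^*=s_B\ \textrm{ on }B\setminus W,\qquad s_B\mu_k\ge-At^{\gamma_k}\ \textrm{ on $B$, for all }k\in J.
\end{equation}
Active cells that share a face have the same sign. Assumptions \ref{as:density} and \ref{as:margin} give
\begin{equation}\label{eq:W}
|W|\lesssim t^\alpha,\qquad\int_W|\mu_0|\,dQ_X\lesssim t^{1+\alpha}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:upper}}

In (a), put $t=\delta$, let $k$ attain the minimum defining $\delta$, and let $J=\{0,j,l\}\ni k$ satisfy $D(J)=D_k$. In (b), put $t=\delta_*$, let $k$ attain the minimum defining $\delta_*$, and use the mutual setting. We may assume $t<1$. Let $K=\{j,l\}$ in case (a)(ii) with $k\ge1$, and $K=\{k\}$ otherwise. The samples in $K$ have a common size $n$ and a common exponent $\gamma$. The classifier uses these samples and the cells above, so $n|B|t^{2\gamma}\asymp1$.

For an active cell $B$, define
\[
y_B=\frac1{t^\gamma|B|}\sum_{r\in K}\int_B|\mu_r|\,dx .
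\]

\textit{Step 1: the error probability of a cell.} By (\ref{eq:active}), $s_B\mu_r\ge|\mu_r|-2At^\gamma$ on $B$. The sum of $s_BY\,\ind(X\in B)$ over the observations therefore has mean at least $n|B|t^\gamma(cy_B-C)$. Its terms are independent and bounded, and its mean and variance are at most $Cn|B|$. Bernstein's inequality gives
\begin{equation}\label{eq:cellerror}
\pr(\widehat f_H\ne s_B\textrm{ on }B)\le Ce^{-cy_B^2}.
\end{equation}

\textit{Step 2: the cost of an error.} We claim that
\begin{equation}\label{eq:cellcost}
\int_{B\setminus W}|\mu_0|\,dx\lesssim t\,|B|\,y_B^{1/\gamma}.
\end{equation}
If $\gamma\ge1$, which includes $k=0$, this follows from $|\mu_0|\lesssim|\mu_k|^{1/\gamma}$ and Jensen's inequality.

In the mutual setting, or in the pair setting with $j=l=k$, Lemma \ref{lem:cross}(a,b) gives $|\mu_0(x)|^\gamma\lesssim|\mu_k(y)|$ for all $x\in B\setminus W$ and $y\in B$. Averaging over $y$ proves (\ref{eq:cellcost}). This covers (b) and (a)(iii).

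There remains case (a)(ii) with $j\ne l$. Let $U(x)$ be the average of $|\mu_j|$ over the points of $B$ with the same $I_l$ coordinates as $x$. Let $V(x)$ be the average of $|\mu_l|$ over those with the same $I_j$ coordinates. By Lemma \ref{lem:cross}(a), $|\mu_0|^\gamma\lesssim U\wedge V\le\sqrt{UV}$ on $B\setminus W$. Under the uniform distribution on $B$, the variables $U$ and $V$ are independent, with means at most $t^\gamma y_B$. As $2\gamma\ge1$, Jensen's inequality bounds the mean of $(UV)^{1/(2\gamma)}$ by $ty_B^{1/\gamma}$. This proves (\ref{eq:cellcost}).

\textit{Step 3: summation.} Let $y\ge1$. If $y_B\le y$, then $|\mu_k|\le2yt^\gamma$ on at least half of $B$, and there $|\mu_0|<Cy^{1/\gamma}t$. By Assumption \ref{as:margin}, such cells have total volume at most $C(y^{1/\gamma}t)^\alpha$. Group the active cells according to $\lfloor y_B\rfloor=q$. Then (\ref{eq:W}), (\ref{eq:cellerror}) and (\ref{eq:cellcost}) give
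\[
\mcR(\widehat f_H)\lesssim t^{1+\alpha}+t^{1+\alpha}\sum_{q\ge0}(q+1)^{(1+\alpha)/\gamma}e^{-cq^2}\lesssim t^{1+\alpha}.
\]
The noise condition was used only at levels at least $t$, so (a) holds over $\Pi^\circ$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Fix $\theta\ge1$ and $\kappa\in[0,D^*]$, and put $t=\delta_\theta$. We construct a finite family of distributions over which every classifier has average risk at least $ct^{1+\kappa}$. No constant below depends on $\theta$ or $\kappa$. All covariates are uniform on $[0,1]^d$.

\textit{Step 1: one sign pattern for each pair.} Let $\mcP$ be the collection of subsets of $[m]$ with one or two elements, and let $N_{\mcP}$ be their number. Put $\mcP_j=\{p\in\mcP:j\in p\}$ for $j\in[m]$, and $\mcP_0=\mcP$. For $p\in\mcP$, define
\[
b_{pi}=a_i(p\cup\{0\})\wedge\theta a_i^*,\qquad h_{pi}=\langle t^{b_{pi}}\rangle,\qquad h_{*i}=\langle t^{\theta a_i^*}\rangle,\qquad\ell_i=\langle t^{\kappa a_i^*/D^*}\rangle .
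\]
Since $a_i^*\le b_{pi}\le\theta a_i^*$, we have $h_{*i}\le h_{pi}\le\ell_i$. The box $H=\prod_i[0,\ell_i]$ satisfies $2^{-d}t^\kappa\le|H|\le t^\kappa$. It is tiled by the \textit{$p$-cells}, with sides $h_{pi}$. The \textit{fine cells}, with sides $h_{*i}$, refine all these tilings. On $H$ define
\[
\phi_p(x)=\min_i\mathrm{dist}(x_i,h_{pi}\mathbb Z)^{1/b_{pi}},\qquad
\phi_*(x)=\min_i\mathrm{dist}(x_i,h_{*i}\mathbb Z)^{1/a_i^*},
\]
and set both to zero outside $H$. Then $\phi_p\le t$ and $\phi_*\le t^\theta$. Also put $\rho(x)=\max_i(x_i-\ell_i)_+^{1/a_i^*}$, which vanishes on $H$.

For every $p$, give each $p$-cell an independent uniform sign. Let $g_p(x)$ be the sign of the $p$-cell containing $x$, and let $g_p=1$ outside $H$. Set $f^*(x)=-1$ if there is an $l\in[m]$ with $g_p(x)=-1$ for all $p\in\mcP_l$. Otherwise set $f^*(x)=1$. This function is constant on fine cells. For $0\le j\le m$, define
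\begin{gather*}
F_j^\pm=\min_{p\in\mcP_j}\phi_p\,\ind(g_p=\pm1),\\
U_j=\max\{F_j^+,\ \phi_*\ind(f^*=1),\ \rho\},\qquad V_j=\max\{F_j^-,\ \phi_*\ind(f^*=-1)\},\\
\mu_j=\tfrac12\big(U_j^{\gamma_j}-V_j^{\gamma_j}\big).
\end{gather*}
In words, source $j$ has a large signal where all the patterns involving $j$ agree. The target has a large signal where all patterns agree. The term $\phi_*$ is a faint background that enforces the noise condition. Note that $|\mu_j|\le1/2$.

\textit{Step 2: the signal conditions.} Where $f^*=1$, every $F_j^-$ vanishes by the definition of $f^*$, so $V_j=0$. Where $f^*=-1$, take $l$ as in that definition. For every $j\in[m]$, the pair $\{j,l\}$ belongs to $\mcP_j$ and has sign $-1$. Hence $F_j^+=0$, and also $F_0^+=0$, so all $U_j$ vanish. Thus $f^*\mu_j\ge0$ for all $j$.

Since $F_j^\pm\ge F_0^\pm$, we have $|\mu_j|\ge\frac12|2\mu_0|^{\gamma_j}$, which gives Assumption \ref{as:signal}. If $\theta=1$, then $\phi_p=\phi_*$ for all $p$. The last inequality is then an equality, and Assumption \ref{as:mutual} holds too.

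\textit{Step 3: smoothness.} Let $p\in\mcP_j$ and $e=\gamma_j/b_{pi}$, so that $\beta_{ji}\le e\le\gamma_j/a_i^*$. On a line parallel to axis $i$, the function $\phi_p^{\gamma_j}\ind(g_p=\pm1)$ equals $\min\{\mathrm{dist}(x_i,h_{pi}\mathbb Z)^e,\textrm{const}\}$ times an indicator that is constant between grid points. Consider two points of the line at distance $r$. If no grid point lies between them, the values differ by at most $(e\vee1)r^{e\wedge1}$. Otherwise both values lie in $[0,r^e]$. So the function is $\beta_{ji}$-H\"older along the line, with constant $1\vee(\gamma_j/a_i^*)$.

The same bound holds for $\phi_*^{\gamma_j}\ind(f^*=\pm1)$ and for $\rho^{\gamma_j}$. Maxima and minima preserve it, so Assumption \ref{as:holder} holds.

\textit{Step 4: the noise condition.} We have $2|\mu_0|\ge\phi_*\vee\rho$. Let $0<v\le1$. Since $\alpha\le a_i^*$ for all $i$,
\begin{gather*}
|\{x\notin H:\rho<v\}|\le\sum_iv^{a_i^*}\le dv^\alpha,\\
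|\{x\in H:\phi_*<v\}|\le|H|\min\Big\{1,\ 4\sum_i(v/t^\theta)^{a_i^*}\Big\}\le4d\,t^{\kappa-\alpha\theta}v^\alpha .
\end{gather*}
So the family lies in $\Pi$ if $\kappa=\alpha\theta$. If $\kappa=\alpha$, it lies in $\Pi^\circ$, because $|H|\le t^\alpha\le\delta^\alpha$.

\textit{Step 5: testing at one point.} Let $\epsilon=1/(4dN_{\mcP})$. Let $H_0$ be the set of $x\in H$ with $\mathrm{dist}(x_i,h_{pi}\mathbb Z)\ge\epsilon h_{pi}$ for all $p$ and $i$. A union bound gives $|H_0|\ge|H|/2$. On $H_0$, every $\phi_p$ is at least $t\min_i(\epsilon/2)^{1/a_i^*}$.

Fix $x\in H_0$, and let $B_p$ be the $p$-cell containing it. Condition on the signs of all cells other than the $B_p$, $p\in\mcP$. Consider the configuration in which all the $B_p$ have sign $+1$, and the one in which they all have sign $-1$. Each has conditional probability $2^{-N_{\mcP}}$. They give $\mu_0(x)\ge ct$ and $\mu_0(x)\le-ct$, respectively.

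The two versions of $\mu_k$ agree outside $\bigcup_pB_p$. On $\bigcup_{p\in\mcP_k}B_p$ they differ by at most $t^{\gamma_k}$. At any other point of $H$, the values $F_k^\pm$ are the same in both configurations. If one of these values is positive, it determines $f^*$ by Step 2, and $\mu_k$ is unchanged. If both are zero, the two versions of $\mu_k$ differ by at most $t^{\theta\gamma_k}$.

We have $|B_p|\le t^{D_k(\theta)}$ for $p\in\mcP_k$, and $|B_p|\le t^{D_0(\theta)}$ for all $p$. Two labels with means $\mu,\mu'\in[-1/2,1/2]$ have Kullback--Leibler divergence at most $\frac43(\mu-\mu')^2$. The divergence between the two laws of the data therefore satisfies
\[
\mathrm{KL}\lesssim\sum_{k=0}^mn_k\big(t^{2\gamma_k+D_k(\theta)}+t^{2\gamma_k\theta+D_0(\theta)}\big)\le2\sum_{k=0}^mn_kt^{E_k(\theta)}\le2(m+1).
\]
The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ \citep[Lemma 2.6]{tsybakov2009}. Averaging over the signs, we get
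\[
\ev\big[|\mu_0(x)|\,\ind(\widehat f(x)\ne f^*(x))\big]\ge ct
\]
for every classifier $\widehat f$. Integrating over $H_0$ gives average risk at least $ct^{1+\kappa}$.

Taking $\kappa=\alpha\theta$ proves (c), and its case $\theta=1$ proves (b). Taking $\kappa=\alpha$ and letting $\theta\to\infty$ proves (a). \qed

\subsection{Proof of Theorem \ref{thm:adapt}}

Run Algorithm \ref{alg:one} on the sample from $P_k$, with $n=n_k$. For the analysis, continue the updates through all $n$ observations. Let $g_i$ be the function $g$ just before the $i$th update, and put
\[
e_s(x)=\frac1n\sum_{i=1}^n\ev\,\frac{1-sg_i(x)}2\in[0,1].
\]
If $\widehat f_k(x)\ne s$, then $sg_\tau(x)\le0$. Hence $\pr(\widehat f_k(x)\ne s)\le2e_s(x)$. The next lemma is the usual second-order regret bound for the product update, taken in expectation.

\begin{lemma}\label{lem:regret}
For every triple $(B,s,\nu)$ in Algorithm \ref{alg:one},
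\[
\int_Be_s\,(s\mu_k-2\nu)\,dP_{k,X}\le\frac{C\log n}{\nu n}.
\]
\end{lemma}

\begin{proof}
Put $r_i=\ind(X_i\in B)(s-g_i(X_i))Y_i$. Since $|\nu r_i|\le1/2$, all weights stay positive. By the definition of $g_i$, an update leaves the total weight unchanged. This total is the number $T$ of triples, and $\log T\lesssim\log n$. Using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we get
\[
\nu\sum_ir_i-\nu^2\sum_ir_i^2\le\log\prod_i(1+\nu r_i)\le\log T.
\]
The function $g_i$ is independent of $(X_i,Y_i)$, so $\ev\sum_ir_i=2n\int_Be_s\,s\mu_k\,dP_{k,X}$. Also $r_i^2\le2\,\ind(X_i\in B)(1-sg_i(X_i))$, so $\ev\sum_ir_i^2\le4n\int_Be_s\,dP_{k,X}$. Take expectations and divide by $2\nu n$.
\end{proof}

\textit{Proof of (\ref{eq:adapt}).} We may assume $D_k<\infty$. Choose $J=\{0,j,l\}\ni k$ with $D:=D(J)=D_k$. For the bound over $\Pi'$, use the mutual setting and $D=D^*$ instead. Put $t=(\log^2n/n)^{1/(2\gamma_k+D)}$. Then $t\le1$, and the cells have all sides at least $2^{-L}$. The algorithm also has a rate $\nu\in[t^{\gamma_k}/4,t^{\gamma_k}]$.

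We first merge active cells into a small number of boxes, as in the analysis of dyadic decision trees \citep{scott2006}. By (\ref{eq:W}), the number of inactive cells is $N\lesssim t^{\alpha-D}$. Start from $[0,1]^d$. Whenever a box contains an inactive cell and is not itself a cell, halve it along a coordinate in which it is longer than a cell. The resulting tree has depth at most $dL$, with at most $N$ internal nodes at each depth. Since $\alpha\le D$, it has at most $1+dLN\lesssim t^{\alpha-D}\log n$ leaves.

Each leaf is either an inactive cell or a box made of active cells. In the second case all its cells have the same sign, because neighboring active cells do. Let $G$ be the union of the active cells, and let $s(x)$ be the sign of the cell containing $x\in G$. Summing Lemma \ref{lem:regret} over the leaves in $G$ gives
\begin{equation}\label{eq:sumregret}
\int_Ge_{s(x)}(x)\big(s(x)\mu_k(x)-2\nu\big)\,dP_{k,X}(x)\lesssim\frac{t^{\alpha-D}\log^2n}{nt^{\gamma_k}}=t^{\gamma_k+\alpha}.
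\end{equation}

On $G\cap W$, the integrand is at least $-(A+2)t^{\gamma_k}$ by (\ref{eq:active}). By (\ref{eq:W}), this part of the integral is at least $-Ct^{\gamma_k+\alpha}$. On $W^c\subset G$ we have $s=f^*$ and $|\mu_k|\ge C_\gamma(At)^{\gamma_k}\ge4\nu$. Since $\gamma_k\ge1$, it follows that
\[
s\mu_k-2\nu\ge|\mu_k|/2\gtrsim t^{\gamma_k-1}|\mu_0|\qquad\textrm{on }W^c.
\]
So (\ref{eq:sumregret}) and Assumption \ref{as:density} give $\int_{W^c}e_{f^*(x)}(x)|\mu_0(x)|\,dQ_X(x)\lesssim t^{1+\alpha}$. Together with (\ref{eq:W}), this yields $\mcR(\widehat f_k)\lesssim t^{1+\alpha}$.

\textit{Proof of (\ref{eq:adapt2}).} This is the standard hold-out argument. Condition on the candidates, and let $n'\asymp n_0$ be the size of the validation sample. For any classifier $f$ and any $v>0$, we have $Q_X(f\ne f^*)\le C_\alpha v^\alpha+\mcE(f)/v$. Hence $Q_X(f\ne f^*)\lesssim\mcE(f)^{\alpha/(1+\alpha)}$.

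The variable $\ind(f(X)\ne Y)-\ind(f^*(X)\ne Y)$ has mean $\mcE(f)$ and second moment $Q_X(f\ne f^*)$. By Bernstein's and Young's inequalities, with probability at least $1-2e^{-z}$ its validation average differs from $\mcE(f)$ by at most $\mcE(f)/2+\epsilon(z)$, where
\[
\epsilon(z)=C(z/n')^{\frac{1+\alpha}{2+\alpha}}+Cz/n'.
\]
With probability at least $1-2(m+1)e^{-z}$, the selected classifier therefore has excess risk at most $3\min_k\mcE(\widehat f_k)+4\epsilon(z)$. Integrating over $z$ gives
\begin{equation}\label{eq:holdout}
\mcR(\widehat f_{pa})\le3\min_k\mcR(\widehat f_k)+Cn_0^{-\frac{1+\alpha}{2+\alpha}} .
\end{equation}
Now apply (\ref{eq:adapt}). \qed

\subsection{Proof of Theorem \ref{thm:impossible}}

In $\Pi_A$ we have $D_0=D_1=D_2=2$ and $D_3=D_4=\infty$, and $\Pi_B$ is symmetric. Theorems \ref{thm:upper} and \ref{thm:lower} give the rate $(n+n_0)^{-1/4}$ for each class.

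The upper bound over the union is trivial if $n_0<6$. Otherwise, apply the argument for (\ref{eq:holdout}) to three histogram classifiers, trained on source 1, on source 3 and on half of the target sample.

It remains to prove the lower bound $(1+n_0)^{-1/2}$. Divide $[0,1]^2$ into $q$ rows and $q$ columns of equal width. Give each row and each column an independent fair bit. Let $u(x_2),v(x_1)\in\{0,1\}$ be the bits of the row and column containing $x$. Take uniform covariates, $\lambda=1/10$ and $\epsilon=\lambda(1+n_0)^{-1/2}$. Model A is
\[
\mu_0=\epsilon uv,\qquad\mu_1=2\lambda u,\qquad\mu_2=2\lambda v,\qquad\mu_3=\mu_4=\lambda uv-5\lambda(1-u)(1-v).
\]
Assumption \ref{as:signal} holds, with $f^*=-1$ exactly where $u=v=0$. Also $\mu_1$ is constant in $x_1$ and $\mu_2$ is constant in $x_2$. So model A lies in $\Pi_A$. Model B is obtained by changing all signs and exchanging sources $(1,2)$ with $(3,4)$. It lies in $\Pi_B$.

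Averaged over the bits, the five signals at any point are
\[
(\epsilon/4,\lambda,\lambda,-\lambda,-\lambda)\ \textrm{ in model A},\qquad(-\epsilon/4,\lambda,\lambda,-\lambda,-\lambda)\ \textrm{ in model B}.
\]
Let $\pr_A$ and $\pr_B$ be the joint laws of the data and a uniform test point $X$ when the signals equal these constants. They differ only in the target labels, so their Kullback--Leibler divergence is at most $Cn_0\epsilon^2\le C$.

Keep the sample sizes fixed and let $q\to\infty$. With probability tending to one, the covariates and the test point occupy distinct rows and distinct columns. Given such covariates, the labels are independent with the averaged means, and they are independent of $u(X_2)v(X_1)$. The Bayes risks of any $\widehat f$ in the two models therefore sum to
\[
\frac\epsilon4\Big[\pr_A(\widehat f(X)=-1)+\pr_B(\widehat f(X)=1)\Big]+o(1)\ge\frac\epsilon8e^{-C}+o(1).
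\]
Hence $\sup_{\Pi_A\cup\Pi_B}\mcR(\widehat f)\gtrsim(1+n_0)^{-1/2}$. \qed

\end{document}
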